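\documentclass[10pt,conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{defin}{Definition}
\newtheorem{lma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corol}{Corollary}
\newcommand{\Ex}{\mathbb E}

\begin{document}
\title{Fair Coflow Scheduling under Staggered Releases:\\ the Exact Worst-Case Loss in Slowdown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
The slowdown of a coflow compares its transfer time with the time it would need alone. De Pellegrini et al.\ base a fairness framework on the minimum slowdown of a batch of coflows released together. They state that a slowdown which is feasible for the batch stays feasible under all release times. That statement fails already for three coflows.

This paper determines the best bound that can replace it, in the fluid model where routes are fixed and each coflow is released once. On the Big Switch, if isolation times differ by a factor of at most $\Lambda$, the worst-case increase in the minimum slowdown is a factor of exactly $2\Lambda^2/(\Lambda^2+1)$. On routes of at most $k\geq3$ links, with $\Lambda$ unrestricted, the exact factor is an explicit constant $\gamma_k=\ln k+\ln\ln k+1+o(1)$. The lower bounds hold against optimal offline schedules, for batches with no slowdown at all. They are matched, up to any $\epsilon>0$, by a scheduler that knows the batch but not the release times. Finally, deciding whether a given batch tolerates all release times is coNP-complete, even on the Big Switch with $\Lambda=2$.
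\end{abstract}

\section{Introduction}\label{sec:intro}

A coflow collects the flows of one communication stage of a distributed job, and it completes with its last flow \cite{coflow}. Schedulers that minimize the average coflow completion time (CCT) can delay individual coflows severely. To control this effect, De Pellegrini et al.~\cite{source} bound the \emph{slowdown} of each coflow, that is, the ratio of its transfer time to its transfer time in isolation. Their algorithm MPS estimates the smallest feasible bound, and their scheduler CoFair takes the estimate as input. Both algorithms assume that all coflows are released at time zero.

{\it Release times.} Jobs seldom reach their communication stages at the same instant. The link between the batch and this general situation is Thm.~2(ii) of \cite{source}, according to which positive release times never destroy the feasibility of a slowdown target. On a single link this is true. It would be very useful on a fabric, since one offline computation would certify a fairness guarantee for every timing of the jobs.

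However, a flow on a fabric needs several links at once. Competitors on different links can run in parallel when they are released together, whereas staggered competitors block the flow one after the other. As a result, the statement does not hold. The question is then how much a guarantee computed for the batch is worth under unknown release times.

{\it Main contributions.} Let $E^*(\mathbf r)$ be the minimum slowdown under the release vector $\mathbf r$. Let $\Lambda$ bound the ratio of the longest to the shortest isolation time. All results concern fluid rates, fixed routes and a single release per coflow.

On the Big Switch, the supremum of $E^*(\mathbf r)/E^*(\mathbf 0)$ over batches and release vectors is, for every $\Lambda\geq1$,
\begin{equation}\label{eq:rho}
\rho(\Lambda)=\frac{2\Lambda^2}{\Lambda^2+1}
\end{equation}
(Thms.~\ref{thm:lower} and~\ref{thm:upper}). Thus the factor $1$ stated in \cite{source} is correct only for $\Lambda=1$. Mild heterogeneity is already costly: $\rho(2)=1.6$ and $\rho(3)=1.8$.

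On routes of at most $k\geq3$ links, with $\Lambda$ unrestricted, the supremum is
\begin{equation}\label{eq:gamma}
\gamma_k=\frac{(q+k-1)\ln q}{q-1},
\end{equation}
where $q>1$ solves $kq\ln q=(q-1)(q+k-1)$ (Thm.~\ref{thm:k}). For instance, $\gamma_3\approx2.746$ and $\gamma_4\approx3.219$. This constant is logarithmic in $k$, whereas the usual analysis of priority orders gives the factor $k$.

Both upper bounds come from one online scheduler, in which flows pay for service with ranked tokens. Hence advance knowledge of the release times does not improve either factor. On a switch with unit capacities, stable matchings under static port priorities give the same guarantee.

Finally, the batch test cannot be replaced by any exact polynomial time test unless $\mathrm P=\mathrm{NP}$: feasibility under all release times is coNP-complete (Thm.~\ref{thm:conp}).

Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:model} gives the model and a small counterexample. Secs.~\ref{sec:lower} and~\ref{sec:algo} prove the matching bounds for the Big Switch. Sec.~\ref{sec:routes} treats longer routes and Sec.~\ref{sec:test} treats complexity. Three proofs are given in the Appendix.

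\section{Related works}\label{sec:related}

The closest work is \cite{source}, cited throughout in its arXiv version. Its schedulers rely on the priority orders of Sincronia \cite{sincronia}. The argument used to analyze those orders also gives $E^*(\mathbf r)\leq2E^*(\mathbf 0)$ on a switch, as recalled in Sec.~\ref{sec:model}. To the author's knowledge, no lower bound above $1$ was known for this ratio.

Release times have been studied extensively for the weighted CCT, both on the switch \cite{rs,chern} and on general routes \cite{near}. They also appear in work on the response times of flows \cite{jrs,prs}. These works compare an algorithm with the optimum for the same release times. Here two optima are compared, for the same coflows under different release times.

In real-time scheduling, simultaneous release is the critical instant on one processor \cite{ll}. It is well known that this fails for recurrent tasks on multiprocessors \cite{db}. The present results measure the analogous failure for single transfers on a fabric.

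Galvin's list edge coloring method \cite{galvin,bkw} ranks each edge separately at its two endpoints and repeatedly selects stable matchings \cite{gs}. Stable matchings have also been used to emulate output queueing \cite{cgmp}. Recently, Cherniavskii et al.~\cite{chern} used Galvin's method and priority reversal in a $3.17$-approximation of the weighted CCT with release dates. The stable matching scheduler in Sec.~\ref{sec:algo} is an application of Galvin's method. What is new there is the choice of ranks and the proof that no scheduler has a better factor.

Several tools come from the theory of sums of dependent random variables. The coupling in Lemma~\ref{lem:coupling} is an instance of the problem studied by Mao, Wang and Wang \cite{mww}, and is constructed here directly. Lemma~\ref{lem:token} is an online scheduling counterpart of the quantile inequalities in \cite{ep,elw,bllw}. The lower bound for long routes uses a theorem of Wang and Wang \cite{ww} and the extremal dependence structure of \cite{wpy}. The number $\gamma_k$ itself is known: Vovk and Wang \cite{vw} showed that it is the sharp multiplier for the harmonic mean of $k$ dependent p-values.

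\section{Motivations}\label{sec:model}

\subsection{System model}

Link $\ell$ has capacity $B_\ell$. Flow $e$ has a volume $v_e$ and a fixed route, and $\ell\in e$ means that the route contains $\ell$. A schedule assigns piecewise constant rates $x_e(t)\geq0$ such that $\sum_{e\ni\ell}x_e(t)\leq B_\ell$ for all $\ell$ and $t$. In a \emph{$k$-stage fabric} the links are divided into $k$ stages, and a route takes one link from each stage. The Big Switch is the case $k=2$, with ingress and egress ports as the stages.

A batch is a finite set of coflows, each a finite set of flows. If coflow $j$ places volume $p_{\ell j}$ on link $\ell$, its isolation time is $L_j=\max_\ell p_{\ell j}/B_\ell$. Its flows may be served from its release time $r_j\geq0$ onwards. If the last one finishes at time $C_j$, its slowdown is
\[
E_j=\phi_j\,\frac{C_j-r_j}{L_j},
\]
where $\phi_j>0$ is the weight introduced in \cite{source}. The \emph{plain} slowdown has $\phi_j=1$.

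A target $E$ is \emph{feasible} for $\mathbf r$ if some schedule has $E_j\leq E$ for all $j$. Equivalently, each coflow is served within its \emph{window} $[r_j,r_j+D_j]$, where $D_j=EL_j/\phi_j$. For a flow $e$ of coflow $j$, write $D_e=D_j$. The infimum of the feasible targets is $E^*(\mathbf r)$.

\begin{defin}
The \emph{spread} of a batch is the ratio of the largest to the smallest value of $L_j/\phi_j$. A scheduler is \emph{online} if it knows the batch in advance but learns $r_j$ only at time $r_j$.
\end{defin}

A link is \emph{private} if only one flow uses it. On a fabric with unit capacities, \emph{padding} a coflow to $L$ means adding to it a flow of volume $L$ on private links.

\subsection{Release times can hurt}

\subsubsection*{Example} Consider a switch with unit capacities and plain slowdown. Coflow $1$ is a unit flow from ingress $a$ to a private port. Coflow $2$ is a unit flow from a private port to egress $b$. Coflow $3$ is a unit flow from $a$ to $b$, padded to $2$. Serving the first two unit flows in $[0,1]$ and the third in $[1,2]$ shows that $E^*(\mathbf 0)=1$.

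Now let $\mathbf r=(0,3/2,0)$, and suppose that some $E<3/2$ is feasible. Coflow $1$ then ends before coflow $2$ starts, so the total rate of the three unit flows never exceeds $1$. Yet all three must finish before time $3$, which is impossible. Hence $E^*(\mathbf r)\geq3/2$.

The example also applies to the slotted formulation of \cite{source}, with slots of length $1/2$, and so refutes its Thm.~2(ii). The proof given there checks that a later release does not bring the end of a window forward. It does not account for the start of the window, which is postponed.

\subsection{Elementary bounds}

Suppose that
\begin{equation}\label{eq:edd}
\sum_{j:\,D_j\leq t}p_{\ell j}\leq B_\ell\,t\qquad\text{for all $\ell$ and $t\geq0$}.
\end{equation}
This condition is necessary for the feasibility of $E$ at $\mathbf r=\mathbf 0$. The least $E$ that satisfies it is the value $E^p\leq E^*(\mathbf 0)$ computed by MPS.

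Allocate rates greedily in order of increasing $D_j$. A pending flow of coflow $j$ always has a link saturated by flows of equal or higher priority. By \eqref{eq:edd}, each link is in that state for a total time of at most $D_j$. On routes of at most $k$ links, this gives
\begin{equation}\label{eq:greedy}
E^*(\mathbf r)\leq kE^p\leq kE^*(\mathbf 0).
\end{equation}

Constant rates, called static progress in \cite{source}, give a second bound. For spread at most $\Lambda$, condition \eqref{eq:edd} implies $\sum_jp_{\ell j}/D_j\leq B_\ell(1+\ln\Lambda)$, so constant rates lose a factor of at most $1+\ln\Lambda$. The exact factor on the switch is $\rho(\Lambda)=1+\tanh(\ln\Lambda)$, which is below both bounds for all $\Lambda>1$.

\section{Worst-case release times}\label{sec:lower}

The example generalizes as follows. Each link is assigned one time interval, and each flow can be served only when one of its links is inside its interval. The total service is then bounded by the capacity available in these intervals.

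\begin{lma}\label{lem:obstruction}
Consider finitely many flows on a $k$-stage fabric with integer capacities. Give each flow integers $1\leq\tau_e\leq D_e$, called its slot and its deadline. Give each link a bounded interval $J_\ell$, possibly empty. Suppose that
\begin{itemize}
\item[i.] the flows of any one slot place volume at most $B_\ell$ on each link $\ell$;
\item[ii.] for each flow $e$, the set $\bigcup_{\ell\in e}J_\ell$ contains an interval $[t_e,t_e+D_e]$.
\end{itemize}
Let $V=\sum_ev_e$ and $W=\sum_\ell B_\ell|J_\ell|$, and let $0<\lambda<V/W$. Then there is a batch on a unit-capacity $k$-stage fabric, with plain slowdown and isolation times among the $D_e$, such that $E^*(\mathbf 0)=1$ and $E^*(\mathbf r)\geq\lambda$ for some $\mathbf r$.
\end{lma}
\begin{IEEEproof}
Replace link $\ell$ by $B_\ell$ unit links with the same interval, and divide each flow evenly among all the resulting copies of its route. The hypotheses and the values $V,W$ are preserved. Thus we may assume unit capacities, so that $v_e\leq1$.

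Make each flow $e$ a coflow padded to $D_e$. Serving $e$ at rate $v_e$ during $[\tau_e-1,\tau_e]$, and the padding at full rate, shows that $E^*(\mathbf 0)=1$.

Translate the intervals so that all $t_e\geq0$, and release the coflow of $e$ at time $\lambda t_e$. If the target $\lambda$ were feasible, $e$ would be served only within $\bigcup_{\ell\in e}\lambda J_\ell$. Hence
\[
V\leq\sum_\ell\int_{\lambda J_\ell}\sum_{e\ni\ell}x_e(t)\,dt\leq\lambda W,
\]
a contradiction.
\end{IEEEproof}

\begin{thm}\label{thm:lower}
Let $\Lambda\geq1$ and $0<\lambda<\rho(\Lambda)$. On a Big Switch with unit capacities and plain slowdown, there is a batch of spread at most $\Lambda$ such that $E^*(\mathbf 0)=1$ and $E^*(\mathbf r)\geq\lambda$ for some $\mathbf r$.
\end{thm}
\begin{IEEEproof}
For a positive integer $m$, let
\[
H=\lfloor\Lambda m\rfloor,\qquad n=\left\lceil\frac{H^2+m^2}{2H}\right\rceil,
\]
so that $m\leq H\leq2n$. Take ingress ports $a=1,\ldots,n$ with intervals $[-a,0]$, and egress ports $b=1,\ldots,n$ with intervals $[0,b]$. All other ports are private and have empty intervals. Then $W=n(n+1)$.

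For each slot $\tau=1,\ldots,H$, let $D=\max\{\tau,m\}$ and create a unit flow with deadline $D$
\begin{itemize}
\item from $a$ to $b$, whenever $a+b=D$;
\item from each $a\geq D$ to a private port;
\item from a private port to each $b\geq D$.
\end{itemize}
These flows form a matching, and each satisfies condition ii of Lemma~\ref{lem:obstruction}. For $D\leq n$ their number is $(D-1)+2(n-D+1)=2n+1-D$. For $D>n$ only the first kind occurs, and their number is again $2n+1-D$. Therefore
\begin{align*}
V&=H(2n+1)-\tfrac12(H^2+m^2+H-m)\\
&\geq2nH-\tfrac12(H^2+m^2)\geq\tfrac12(H^2+m^2).
\end{align*}
As $m\to\infty$,
\[
\frac VW\geq\frac{H^2+m^2}{2n(n+1)}\longrightarrow\frac{2\Lambda^2}{\Lambda^2+1}.
\]
All deadlines lie in $[m,\Lambda m]$, so Lemma~\ref{lem:obstruction} completes the proof.
\end{IEEEproof}

The padding serves only to make $E^*(\mathbf 0)$ equal to $1$. Let $K$ be a common multiple of the deadlines. Omit the padding, and split each unit flow with deadline $D$ into $K/D$ single-flow coflows of volume $D/K$. The target $K$ is then feasible for $\mathbf 0$, while $\lambda K$ is infeasible for the release times above. Hence the ratio $\rho(\Lambda)$ is also approached by ordinary flows.

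\begin{corol}\label{cor:mps}
On the Big Switch, $E^*(\mathbf r)\leq2E^p$ for all $\mathbf r$. With unrestricted spread, the factor $2$ cannot be reduced, even for batches on which MPS is exact.
\end{corol}
\begin{IEEEproof}
The bound is \eqref{eq:greedy}. The batches of Thm.~\ref{thm:lower} have $E^p=E^*(\mathbf 0)=1$, and $\rho(\Lambda)\to2$ as $\Lambda\to\infty$.
\end{IEEEproof}

\section{Algorithmic solution}\label{sec:algo}

\subsection{The token scheduler}

The scheduler splits the flows into pieces. A piece pays for its service with tokens on every link of its route. Tokens are positive real numbers, and a congested link accepts only small ones.

\begin{defin}
A \emph{token plan} splits each flow into finitely many pieces. Piece $f$ has a volume $v_f>0$, a width $\beta_f>0$, and an offset $\theta_{f\ell}\geq0$ on each link of its route. Its initial tokens on $\ell$ are $S_{f\ell}=(\theta_{f\ell},\theta_{f\ell}+\beta_f]$, and each unit length of them pays for volume $w_f=v_f/\beta_f$. The plan is \emph{admissible} if the initial tokens satisfy
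\begin{equation}\label{eq:adm}
\sum_{f\ni\ell}w_f\,|S_{f\ell}\cap(0,a]|\leq B_\ell\,a\quad\text{for all $\ell$ and $a\geq0$}.
\end{equation}
\end{defin}

Time is divided into steps of length $h$. A piece is \emph{active} in a step if it is released and unfinished when the step begins. From now on, $S_{f\ell}$ denotes its unspent tokens. Fix a number $\bar\pi$ larger than every token. For cutoffs $\pi_\ell\in[0,\bar\pi]$, define
\begin{align*}
z_f(\pi)&=\min\Big\{h,\ \min_{\ell\in f}|S_{f\ell}\cap(0,\pi_\ell]|\Big\},\\
y_\ell(\pi)&=\sum_{\text{active }f\ni\ell}w_fz_f(\pi).
\end{align*}
Thus $z_f$ is the token length that $f$ can spend in the step, and $y_\ell$ is the resulting volume on $\ell$. Alg.~\ref{alg:token} describes one step.

\begin{algorithm}[t]
\caption{One step of the token scheduler}\label{alg:token}
\begin{small}
\begin{algorithmic}[1]
\STATE Choose $\pi$ such that $y_\ell(\pi)\leq hB_\ell$ for all $\ell$, with equality whenever $\pi_\ell<\bar\pi$
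\STATE $z_f\leftarrow z_f(\pi)$ for every active piece $f$
\FOR{every active piece $f$}
\STATE Serve $f$ at rate $w_fz_f/h$ during the step
\STATE On each $\ell\in f$, spend the largest tokens of $S_{f\ell}\cap(0,\pi_\ell]$, of total length $z_f$
\ENDFOR
\end{algorithmic}
\end{small}
\end{algorithm}

\begin{lma}\label{lem:token}
For an admissible plan and any release times, Alg.~\ref{alg:token} is well defined and respects the capacities. It completes each piece $f$ within time
\[
\beta_f+\sum_{\ell\in f}\theta_{f\ell}+2h
\]
of its release.
\end{lma}
\begin{IEEEproof}
{\it Existence of the cutoffs.} Map each coordinate $\pi_\ell$ to the point of $[0,\bar\pi]$ nearest to $\pi_\ell+hB_\ell-y_\ell(\pi)$. This map is continuous, so it has a fixed point by Brouwer's theorem. At a fixed point $\pi_\ell>0$, because $\pi_\ell=0$ forces $y_\ell=0$. It follows that $y_\ell\leq hB_\ell$, with equality if $\pi_\ell<\bar\pi$. Thus line~1 can be executed, and the capacities are respected.

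Throughout the execution, $S_{f\ell}$ is a finite union of intervals of the form $(\cdot,\cdot]$, and $w_f|S_{f\ell}|$ is the remaining volume of $f$.

{\it Low cutoffs are rare.} Let $a<\bar\pi$. In a step with $\pi_\ell\leq a$, link $\ell$ carries volume $hB_\ell$, all paid for with tokens in $(0,a]$. By \eqref{eq:adm}, there are at most $a/h$ such steps.

{\it Delay of a piece.} Suppose that $f$ is unfinished after its first $n$ active steps. For $\ell\in f$, let $a_\ell=\inf S_{f\ell}$ at that time. Let $\mathcal T_\ell$ be the set of those $n$ steps in which $\pi_\ell\leq a_\ell$. Then $h|\mathcal T_\ell|\leq a_\ell$.

In any of the $n$ steps outside $\mathcal T_\ell$, the tokens just above $a_\ell$ were below the cutoff and were not spent. This has two consequences.

First, no token of $(\theta_{f\ell},a_\ell]$ was spent in such a step, because larger tokens are spent first. All these tokens were therefore spent during $\mathcal T_\ell$, so
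\[
\sum_{\text{steps in }\mathcal T_\ell}(h-z_f)\leq a_\ell-(a_\ell-\theta_{f\ell})=\theta_{f\ell}.
\]

Second, $z_f<|S_{f\ell}\cap(0,\pi_\ell]|$ in such a step. Hence $z_f=h$ in each of the $n$ steps that belongs to no $\mathcal T_\ell$. Summing over the $n$ steps gives
\[
nh=\sum z_f+\sum(h-z_f)<\beta_f+\sum_{\ell\in f}\theta_{f\ell}.
\]
The final step and the wait for the first active step add at most $2h$.
\end{IEEEproof}

\subsection{An optimal plan for the Big Switch}

Traffic sent at a given instant of the batch schedule needs one token at its ingress and one at its egress. The tokens on each side must be evenly distributed, and their sum must be small for urgent traffic. The next lemma, proved in the Appendix, meets both requirements.

\begin{lma}\label{lem:coupling}
For every $\Lambda\geq1$ there are random variables $X,Y,U$, each uniform on $[0,1]$, such that
\[
X+Y=\rho(\Lambda)\max\{U,1/\Lambda\}.
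\]
\end{lma}

\begin{thm}\label{thm:upper}
Consider a batch of spread at most $\Lambda$ on a Big Switch, with any capacities and weights $\phi_j$. For every $\epsilon>0$, an online scheduler achieves slowdown at most $(\rho(\Lambda)+\epsilon)E^*(\mathbf 0)$ under all release times. In particular, $E^*(\mathbf r)\leq\rho(\Lambda)E^*(\mathbf 0)$ for all $\mathbf r$.
\end{thm}
\begin{IEEEproof}
Let $x$ be a schedule for $\mathbf r=\mathbf 0$ that meets a target $E$. Let $H=\max_eD_e$, so that $D_e\geq H/\Lambda$ for all $e$. Let $h=H/n$ for a positive integer $n$.

For $1\leq a,b\leq n$, create a piece $(e,a,b)$ of flow $e$ with volume
\[
H\,\Ex\big[x_e(HU)\,\mathbf 1\{\lceil nX\rceil=a,\ \lceil nY\rceil=b\}\big],
\]
omitting empty pieces. These volumes add up to $\int_0^Hx_e=v_e$. Give the piece width $h$, ingress offset $(a-1)h$ and egress offset $(b-1)h$.

At an ingress $\ell$, the pieces with a given index $a$ have total volume at most $HB_\ell/n=hB_\ell$. The same holds at an egress for a given $b$. Hence the plan is admissible.

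If $(e,a,b)$ has positive volume, some outcome with these indices has $HU\leq D_e$. For that outcome,
\begin{equation}\label{eq:ranks}
(a+b-2)h\leq H(X+Y)\leq\rho(\Lambda)D_e.
\end{equation}
By Lemma~\ref{lem:token}, flow $e$ completes within $\rho(\Lambda)D_e+3h$ of its release. It remains to take $E$ close to $E^*(\mathbf 0)$ and $n$ large.
\end{IEEEproof}

\subsection{Implementation by stable matchings}

With unit capacities, no fixed point has to be computed. Let each ingress rank its pieces by increasing $a$ and each egress by increasing $b$, with ties broken in a fixed way. After each release or piece completion, serve a stable matching \cite{gs} of the pending pieces at full rate.

While $(e,a,b)$ is pending, its ingress serves a piece of index at most $a$, or its egress serves a piece of index at most $b$. These two situations last for at most $ah$ and $bh$ in total. By \eqref{eq:ranks}, the piece completes within $\rho(\Lambda)D_e+2h$ of its release. Thus $n=\lceil2\Lambda/\epsilon\rceil$ indices per port give the factor $\rho(\Lambda)+\epsilon$ relative to $E$.

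\section{Longer routes}\label{sec:routes}

When internal links of the fabric can be congested, a flow competes on $k\geq3$ links. Consider
\[
F(q)=\frac{(q-1)(q+k-1)}q-k\ln q.
\]
It satisfies $F(1)=0$ and $F'(q)=(q-1)(q-k+1)/q^2$, and it tends to infinity with $q$. Hence $F$ has a unique root $q>1$, and this root exceeds $k-1$. It defines $\gamma_k$ in \eqref{eq:gamma}, which can also be written
\begin{equation}\label{eq:gamma2}
\gamma_k=\ln q+\frac{q+k-1}q.
\end{equation}
As $k\to\infty$, the equation $F(q)=0$ gives $q/k=\ln q-1+o(1)$. Therefore $q\sim k\ln k$, and $\gamma_k=\ln k+\ln\ln k+1+o(1)$.

\begin{thm}\label{thm:k}
Let $k\geq3$.

i. Consider a batch whose routes have at most $k$ links, with any capacities, weights and spread. For every $\epsilon>0$, an online scheduler achieves slowdown at most $(\gamma_k+\epsilon)E^*(\mathbf 0)$ under all release times. In particular, $E^*(\mathbf r)\leq\gamma_kE^*(\mathbf 0)$ for all $\mathbf r$.

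ii. For every $0<\lambda<\gamma_k$ there is a batch on a unit-capacity $k$-stage fabric, with plain slowdown, such that $E^*(\mathbf 0)=1$ and $E^*(\mathbf r)\geq\lambda$ for some $\mathbf r$.
\end{thm}
\begin{IEEEproof}[Proof of part i]
Let $x$ be a schedule for $\mathbf r=\mathbf 0$ that meets a target $E$. Let $Q$ be uniform on $[1,q]$, and let $c=\Ex[1/Q]=\ln q/(q-1)$.

For $i\geq1$, piece $(e,i)$ consists of the volume that $x$ sends for $e$ during $[(i-1)h,ih]$. Empty pieces are omitted. On every link of its route, give the piece the tokens $(cih,\,qcih]$.

The pieces of index $i$ place volume at most $hB_\ell$ on $\ell$. The left side of \eqref{eq:adm} is therefore at most
\[
hB_\ell\sum_{i\geq1}\Pr(cihQ\leq a)\leq B_\ell\,\Ex\Big[\frac a{cQ}\Big]=B_\ell\,a,
\]
so the plan is admissible.

A nonempty piece has $ih\leq D_e+h$. By Lemma~\ref{lem:token}, it completes within
\[
(q-1+k)\,cih+2h\leq\gamma_k(D_e+h)+2h
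\]
of its release. Take $E$ close to $E^*(\mathbf 0)$ and $h$ small.
\end{IEEEproof}

Part ii is proved in the Appendix. It applies Lemma~\ref{lem:obstruction} to routes whose $k$ intervals are laid end to end.

\section{Feasibility under all release times}\label{sec:test}

The preceding factors are worst cases, and a particular batch may lose nothing. For one release vector, feasibility is a linear program \cite[Thm.~2(i)]{source}. Certifying all release vectors is harder.

\begin{thm}\label{thm:conp}
Given a batch with integer volumes on a unit-capacity Big Switch, it is coNP-complete to decide whether the plain slowdown $1$ is feasible for every release vector. This holds even if $E^*(\mathbf 0)=1$, the spread is $2$, and the volumes are polynomially bounded.
\end{thm}

The proof, in the Appendix, encodes a cut of a graph by the choice between an early and a late release.

\section{Conclusions and discussion}

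A slowdown guarantee computed for a simultaneous batch does carry over to unknown release times, but it needs a safety factor. The smallest valid factor is $2\Lambda^2/(\Lambda^2+1)$ on the Big Switch with spread at most $\Lambda$. It is $\gamma_k$ on routes of at most $k\geq3$ links with unrestricted spread. No change of scheduler can lower these factors, and online schedulers approach them.

Two questions are left open. For $k\geq3$, the exact dependence on a finite spread is not determined here. Moreover, the token scheduler uses a fixed point in each step, and no polynomial running time is claimed for it. An efficient online implementation for long routes would be of practical interest.

\begin{thebibliography}{99}
\bibitem{coflow} M.~Chowdhury and I.~Stoica, ``Coflow: a networking abstraction for cluster applications,'' in \emph{Proc. ACM HotNets}, 2012.
\bibitem{source} F.~De~Pellegrini, V.~K. Gupta, R.~El~Azouzi, S.~Gueye, C.~Richier, and J.~Leguay, ``Fair coflow scheduling via controlled slowdown,'' arXiv:2208.06513, 2022.
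\bibitem{sincronia} S.~Agarwal, S.~Rajakrishnan, A.~Narayan, R.~Agarwal, D.~Shmoys, and A.~Vahdat, ``Sincronia: near-optimal network design for coflows,'' in \emph{Proc. ACM SIGCOMM}, 2018.
\bibitem{rs} L.~Rohwedder and L.~Schnaars, ``3.415-approximation for coflow scheduling via iterated rounding,'' arXiv:2502.21197, 2025.
\bibitem{chern} M.~Cherniavskii, A.~Fedorovich, M.~Koshelev, A.~Kupavskii, S.~Moiseev, F.~Ozhegov, and A.~Shekhovtsov, ``Improved approximations for coflow scheduling via iterated rounding and stable matchings,'' arXiv:2610.16068, 2026.
\bibitem{near} M.~Chowdhury, S.~Khuller, M.~Purohit, S.~Yang, and J.~You, ``Near optimal coflow scheduling in networks,'' in \emph{Proc. ACM SPAA}, 2019.
\bibitem{jrs} H.~Jahanjou, R.~Rajaraman, and D.~Stalfa, ``Scheduling flows on a switch to optimize response times,'' arXiv:2005.09724, 2020.
\bibitem{prs} S.~Pa, R.~Rajaraman, and D.~Stalfa, ``Improved bounds for scheduling flows under endpoint capacity constraints,'' arXiv:2111.08148, 2021.
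\bibitem{ll} C.~L. Liu and J.~W. Layland, ``Scheduling algorithms for multiprogramming in a hard-real-time environment,'' \emph{J. ACM}, vol.~20, 1973.
\bibitem{db} R.~I. Davis and A.~Burns, ``A survey of hard real-time scheduling for multiprocessor systems,'' \emph{ACM Comput. Surv.}, vol.~43, 2011.
\bibitem{galvin} F.~Galvin, ``The list chromatic index of a bipartite multigraph,'' \emph{J. Combin. Theory Ser. B}, vol.~63, 1995.
\bibitem{bkw} O.~V. Borodin, A.~V. Kostochka, and D.~R. Woodall, ``List edge and list total colourings of multigraphs,'' \emph{J. Combin. Theory Ser. B}, vol.~71, 1997.
\bibitem{gs} D.~Gale and L.~S. Shapley, ``College admissions and the stability of marriage,'' \emph{Amer. Math. Monthly}, vol.~69, 1962.
\bibitem{cgmp} S.-T. Chuang, A.~Goel, N.~McKeown, and B.~Prabhakar, ``Matching output queueing with a combined input/output-queued switch,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~17, 1999.
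\bibitem{mww} T.~Mao, B.~Wang, and R.~Wang, ``Sums of standard uniform random variables,'' \emph{J. Appl. Probab.}, vol.~56, 2019.
\bibitem{ep} P.~Embrechts and G.~Puccetti, ``Bounds for functions of dependent risks,'' \emph{Finance Stoch.}, vol.~10, 2006.
\bibitem{elw} P.~Embrechts, H.~Liu, and R.~Wang, ``Quantile-based risk sharing,'' \emph{Oper. Res.}, vol.~66, 2018.
\bibitem{bllw} J.~Blanchet, H.~Lam, Y.~Liu, and R.~Wang, ``Convolution bounds on quantile aggregation,'' arXiv:2007.09320, 2020.
\bibitem{ww} B.~Wang and R.~Wang, ``The complete mixability and convex minimization problems with monotone marginal densities,'' \emph{J. Multivariate Anal.}, vol.~102, pp.~1344--1360, 2011.
\bibitem{wpy} R.~Wang, L.~Peng, and J.~Yang, ``Bounds for the sum of dependent risks and worst Value-at-Risk with monotone marginal densities,'' \emph{Finance Stoch.}, vol.~17, 2013.
\bibitem{vw} V.~Vovk and R.~Wang, ``Combining p-values via averaging,'' \emph{Biometrika}, vol.~107, 2020; arXiv:1212.4966.
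\bibitem{gjs} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol.~1, 1976.
\end{thebibliography}

\appendix

\section*{Proof of Lemma~\ref{lem:coupling}}

\begin{IEEEproof}
For $\Lambda=1$, take $U=X$ and $Y=1-X$. For $\Lambda>1$, put
\[
s=\rho(\Lambda),\qquad d=s/\Lambda,\qquad t=s-1.
\]
Then $0<d,t<1$ and $d^2+t^2=1$, so $s^2+d^2=2s$.

For two points $P,P'$ of the plane, let $\langle P,P'\rangle$ be the uniform measure on the segment $PP'$ whose mass is the increase of $x+y$ from $P$ to $P'$. Define
\begin{align*}
\mu_1&=\langle(0,d),(1,t)\rangle,\qquad\mu_2=\langle(0,d),(t,1)\rangle,\\
\mu_3&=\langle(d,0),(0,t)\rangle+\langle(0,t),(t,1)\rangle,
\end{align*}
where $\mu_3$ is used only if $d<t$. The map $x+y$ sends each of them to Lebesgue measure on $[d,s]$. Let $\mu_0$ be uniform with mass $d$ on the segment from $(0,d)$ to $(d,0)$.

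For any convex combination $\mu$ of $\mu_1,\mu_2,\mu_3$, the measure $(\mu_0+\mu)/s$ is a probability measure on $[0,1]^2$. Under it, $x+y$ has an atom of mass $1/\Lambda$ at $d$ and density $1/s$ on $(d,s]$.

Let $g$ be the sum of the two marginal densities of $\mu_0+\mu$. We choose $\mu$ so that $g=2s$ on $[0,1]$. First let $d\neq t$. Then $g$ is constant on each of the three intervals into which $d$ and $t$ cut $[0,1]$, and
\[
\int_0^1g=2s,\qquad\int_0^1x\,g(x)\,dx=d^2+\frac{s^2-d^2}2=s.
\]
Thus $g-2s$ has zero mass and zero first moment. If it vanishes on the top interval, it vanishes on the other two as well, because their midpoints differ.

On the top interval, the choice $\mu=\mu_1$ gives $g=s-d<2s$. If $d<t$, then $d^2\leq1/2$, and the choice $\mu=\mu_3$ gives
\[
g=\frac1{1-t}=\frac s{d^2}\geq2s.
\]
If $d>t$, then $t^2\leq1/2$, and the choice $\mu=\mu_2$ gives
\[
g=\frac{s-d}{1-d}=1+\frac{1+d}t\geq2+\frac1t\geq2s.
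\]
In both cases some convex combination has $g=2s$ on the top interval, and hence everywhere.

If $d=t$, take $\mu=\mu_2$. The last display then holds with equality, and the total mass forces $g=2s$ on the single remaining interval.

Draw a point from $(\mu_0+\mu)/s$ and swap its coordinates with probability $1/2$. The resulting $X$ and $Y$ are uniform on $[0,1]$. If $X+Y>d$, set $U=(X+Y)/s$. Otherwise draw $U$ uniformly from $[0,1/\Lambda]$. Then $U$ is uniform on $[0,1]$, and the required identity holds.
\end{IEEEproof}

\section*{Proof of Thm.~\ref{thm:k}, part ii}

The following result of Wang and Wang \cite{ww} is used. \emph{Suppose that a probability law has a nonincreasing density on $[\theta,u]$, no mass elsewhere, and mean at least $\theta+(u-\theta)/k$. Then there are $k$ random variables with this law whose sum is constant.}

\begin{IEEEproof}
Let $\omega$ be the measure with density $1/(ka^2)$ on $(0,\infty)$. Put
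\[
\theta=\frac1{q+k-1},\qquad u=q\theta.
\]
Then $u+(k-1)\theta=1$, and $u>1/2$ because $q>k-1$.

{\it Interval lengths.} We first construct a measure $\mu$ of mass $\gamma_k$ on
\[
\{\mathbf a\in[0,\infty)^k:\ a_1+\dots+a_k\geq1\}
\]
such that each marginal, restricted to $(0,\infty)$, is at most $\omega$.

The restriction of $\omega$ to $[\theta,u]$ has mass $(1/\theta-1/u)/k$, which equals $\ln q$ because $F(q)=0$. Its first moment is $(\ln q)/k$. After normalization, its mean is therefore $1/k=\theta+(u-\theta)/k$. By the quoted result, there is a measure of mass $\ln q$ on vectors of sum $1$ whose marginals all equal this restriction. This is the first part of $\mu$.

For the second part, take each coordinate in turn. Give it a value $a$ distributed according to $\omega$ on $(u,\infty)$, and set all other coordinates to $a'=\max\{1-a,0\}/(k-1)$. These $k$ measures have total mass $1/u$. Each marginal of their sum equals $\omega$ on $(u,\infty)$ and vanishes on $[\theta,u]$. At $a'\in(0,\theta)$ its density is
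\[
\frac{(k-1)^2}{ka^2}\leq\frac1{k(a')^2},
\]
since $(k-1)a'=1-a<a$.

The sum $\mu$ of the two parts has the required marginals. By \eqref{eq:gamma2}, its mass is $\ln q+1/u=\gamma_k$.

{\it Discretization.} Fix $\epsilon\in(0,1)$. Restrict $\mu$ to vectors whose coordinates all lie in $\{0\}\cup(1/g,g]$, where the integer $g$ is large enough that mass at least $\gamma_k-\epsilon$ remains.

Let $H$ be a positive integer and let $I=g^2H$. For $\tau=1,\ldots,H$ and an integer vector $\mathbf i$, set
\[
v(\tau,\mathbf i)=\frac1\tau\,\mu\{\mathbf a:\lceil g\tau a_\nu\rceil=i_\nu\text{ for }\nu=1,\ldots,k\}.
\]
If $v(\tau,\mathbf i)>0$, then all $i_\nu$ lie in $\{0,2,3,\ldots,I\}$ and $\sum_\nu i_\nu\geq g\tau$. For each coordinate $\nu$ and each $i\geq2$,
\begin{equation}\label{eq:class}
\sum_{\mathbf i:\,i_\nu=i}v(\tau,\mathbf i)\leq\frac1\tau\int_{\frac{i-1}{g\tau}}^{\frac i{g\tau}}\frac{da}{ka^2}=\frac g{k\,i(i-1)}=:B_i.
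\end{equation}
For $i=0$, the same sum is at most $B_0:=\lceil\gamma_k\rceil$.

{\it The fabric.} Let $P$ be a positive integer. Stage $\nu$ has a link $(\nu,i,b)$ for each $i\in\{0,2,3,\ldots,I\}$ and each integer $0\leq b<P+kI$. This link has capacity $B_i$ and interval $[b/g,(b+i)/g]$.

For each pair $(\tau,\mathbf i)$ with $v(\tau,\mathbf i)>0$ and each integer $0\leq b<P$, create a flow of volume $v(\tau,\mathbf i)$. Its slot and its deadline are both $\tau$, and its route is
\[
(\nu,\ i_\nu,\ b+i_1+\dots+i_{\nu-1}),\qquad\nu=1,\ldots,k.
\]
For fixed $(\tau,\mathbf i)$, a given link is used by at most one value of $b$. Hence the bounds $B_i$ give condition i of Lemma~\ref{lem:obstruction}. The intervals along a route are consecutive and have total length at least $\tau$, which gives condition ii. Finally,
\begin{align*}
V&\geq P(\gamma_k-\epsilon)\sum_{\tau=1}^H\frac1\tau\geq P(\gamma_k-\epsilon)\ln H,\\
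W&=(P+kI)\sum_{i=2}^I\frac1{i-1}\leq(P+kI)\big(1+\ln(g^2H)\big).
\end{align*}
Choosing $\epsilon$ small, then $H$ large, and then $P$ large gives $V/W>\lambda$. The capacities are rational, so multiplying all capacities and volumes by a common integer makes the capacities integral without changing $V/W$. Lemma~\ref{lem:obstruction} now applies.
\end{IEEEproof}

\section*{Proof of Thm.~\ref{thm:conp}}

\begin{IEEEproof}
{\it Releases on a grid.} If all window lengths are multiples of $B$, it is enough to consider release times that are multiples of $B$. To see this, take $B$ as the time unit and suppose that all integer release vectors are feasible.

Given a real vector $\mathbf r$ and $\xi\in[0,1)$, let $r_j^\xi=\lceil r_j-\xi\rceil$. Only finitely many vectors $\mathbf r^\xi$ occur. For each of them fix a feasible schedule, averaged so that its rates are constant on unit slots. At time $n+\xi$, with $n$ an integer, use the rates of slot $[n,n+1)$ in the schedule for $\mathbf r^\xi$.

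The capacities are respected, and integrating over $\xi$ shows that every flow receives its volume. Moreover, $r_j^\xi\leq n\leq r_j^\xi+D_j-1$ implies $r_j\leq n+\xi<r_j+D_j$. Thus $\mathbf r$ is feasible.

{\it Membership.} By the above with $B=1$, a negative instance has an infeasible integer release vector. Deleting the periods in which no window is open leaves its entries at most $\sum_jL_j$. Its infeasibility is verified by a linear program with one variable for each flow and each interval between consecutive window endpoints.

{\it Construction.} It is NP-complete to decide whether a graph with $m$ edges has a cut with at least $K$ edges, where $1\leq K\leq m$ \cite{gjs}. Replace each edge by two opposite arcs, and put $B=2m$. Take an ingress $w$ and, for each arc $\alpha$, an ingress $a_\alpha$ and an egress $b_\alpha$. The coflows are as follows.
\begin{itemize}
\item The \emph{long} coflow has unit flows $w\to b_\alpha$ and $a_\alpha\to b_\alpha$ for every arc $\alpha$. It is padded to $2B$.
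\item Each vertex has a coflow, padded to $B$. For every arc $\alpha$ leaving the vertex, it sends volume $B-1$ from a private port to $b_\alpha$. For every arc $\alpha$ entering the vertex, it sends volume $B$ from $a_\alpha$ to a private port.
\item The \emph{hub} coflow sends volume $B-K+1$ from $w$ to a private port. It is padded to $B$.
\end{itemize}
Call the vertex coflows and the hub coflow \emph{short}. No two short coflows share a port. Serving them in $[0,B]$, and the unit flows of the long coflow in $[B,2B]$, shows that $E^*(\mathbf 0)=1$. The spread is $2$.

On the grid of step $B$, the long window consists of two slots and each short window of one. A short coflow outside the long window interferes with nothing, so moving it inside cannot remove an infeasibility. We may therefore assume that each short coflow occupies one of the two slots.

Call the slot of the hub coflow $Z$, and the other slot $Z'$. Let $S$ be the set of vertices whose coflows occupy $Z'$. Every set $S$ arises from some release vector. Feasibility means dividing the flows of the long coflow between the two slots so that each port carries at most $B$ in each slot.

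{\it Large cuts are infeasible.} Let $\alpha$ be an arc leaving $S$. Its head fills $a_\alpha$ in $Z$, so $a_\alpha\to b_\alpha$ must be served entirely in $Z'$. Together with the flow of the tail, this fills $b_\alpha$ in $Z'$. Hence $w\to b_\alpha$ must be served entirely in $Z$. Port $w$ has only $K-1$ units free in $Z$. If at least $K$ arcs leave $S$, the release vector is infeasible.

{\it Small cuts are feasible.} Suppose that fewer than $K$ arcs leave $S$. Serve each flow $a_\alpha\to b_\alpha$ in the slot not occupied by the head of $\alpha$. Serve $w\to b_\alpha$ in $Z$ if $\alpha$ leaves $S$, and in $Z'$ otherwise. Divide the padding of the long coflow equally between the slots.

Ports $w$ and $a_\alpha$ then carry at most $B$ per slot. Consider $b_\alpha$. If the tail of $\alpha$ is outside $S$, or if $\alpha$ leaves $S$, then $w\to b_\alpha$ avoids the slot of the tail. If both ends lie in $S$, then $a_\alpha\to b_\alpha$ avoids it. So $b_\alpha$ carries at most $B$ in the slot of the tail, and at most $2\leq B$ in the other slot.

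The number of arcs leaving $S$ is the size of the cut defined by $S$. Hence all release vectors are feasible exactly when the graph has no cut with at least $K$ edges.
\end{IEEEproof}

\end{document}
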